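# A Short Proof of Gomory's Characterization of the Facets of Master Polyhedra

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gomory proved that the facets $\pi\cdot t\ge\pi_0$, $\pi_0>0$, of the master polyhedron of a finite Abelian group are the basic feasible solutions of a system of subadditivity and complementarity conditions. This paper gives a short proof of that theorem. At any feasible point of the system, the tight rows and the tight solutions of the group equation are shown to span the same subspace. Both implications follow at once. No shortest paths, minimal inequalities, polarity, or extreme point arguments are needed, and the group equation with right-hand side zero requires no separate treatment. A short proof is also given of Gomory's theorem extending such a facet from a subgroup that contains the right-hand side, when the quotient is cyclic of order at least 3.

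## INTRODUCTION

When the sign restrictions on the basic variables of an integer program are dropped, what remains is an equation in a finite Abelian group $G$. If there is one variable for each element of $G^+=G\setminus\{0\}$, the equation is

$$\sum_{g\in G^+}t(g)\,g=g_0,\qquad t(g)\ge 0\text{ and integer}.\tag{1}$$

The convex hull of its nonzero solutions is the master polyhedron $P(G,g_0)$, whose facets supply cutting planes for the original program.

The central result on these facets is Theorem 18 of Gomory [5]. It identifies the facets $\pi\cdot t\ge\pi_0$, $\pi_0>0$, with the basic feasible solutions of a small explicit linear system. The proofs known to us have two stages. First, a facet is shown to satisfy the system. Second, the facets are matched with the vertices of the system, by way of a polyhedron of valid inequalities and an argument about convex combinations.

In this paper we do without the second stage. Being a facet and being basic are both conditions on the rank of a set of vectors. The two facts that settle the first stage also show that these two sets have the same span.

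Section 1A gives the definitions, and Section 1B proves the two facts. Section 2A compares the spans, and Section 2B deduces Gomory's theorem. Section 3A, which is not needed for the main result, reproves his Theorem 21 on extending facets from a subgroup. Section 3B compares the main proof with earlier ones. The Appendix gives a numerical example. Nothing is assumed beyond elementary linear algebra and group theory.

Theorems 2 and 3 below are Gomory's, and the ingredients of our proof have precedents. Substitution in a tight solution underlies the shortest-path lemmas of [5]. Turning a tight row into a tight solution is the row operation in the proof of Theorem 18 there, a proof for which Gomory credits a suggestion of E. L. Johnson. Summing subadditivity inequalities along a solution is standard from Gomory and Johnson [6]. The closest precedent for our comparison of spans is Lemma 4.3 of Köppe and Zhou [9]. For two minimal functions of the infinite group problem, it shows that inclusion of their tight solutions is equivalent to inclusion of their additivity relations; one direction comes from the Facet Theorem [3, 7]. Shlyk [10, Theorem 2] has related statements for finite groups, derived from Gomory's theorem. Our contribution is to arrange these ideas so that they prove the theorem with no polyhedral theory.

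## 1. THE MASTER POLYHEDRA

### A. Solutions, Facets, and Basic Solutions

Let $G$ be a finite Abelian group of order $D\ge2$, and let $g_0\in G$ be arbitrary. Vectors lie in $\mathbb R^n$, $n=D-1$, with one component for each element of $G^+$. We write $e(g)$ for the unit vectors, and we set $e(0)=0$ and $\pi(0)=0$.

A *solution* is a nonzero vector $t$ satisfying (1). As in [5], this excludes $t=0$ when $g_0=0$. A solution *contains* $k\in G^+$ if $t(k)\ge1$.

Fix $\pi_0>0$. A vector $\pi$ is *valid* if $\pi\cdot t\ge\pi_0$ for every solution $t$, and a solution is *tight* if $\pi\cdot t=\pi_0$. We call $(\pi,\pi_0)$ a *facet* (in [5], a face) if $\pi$ is valid and the hyperplane $\pi\cdot t=\pi_0$ is the affine hull of the tight solutions. This hyperplane misses the origin, so the last condition says that *the tight solutions span $\mathbb R^n$*.

Gomory's system is

$$
\begin{aligned}
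\pi(k)+\pi(g_0-k)&=\pi_0, && k\in G^+,\\
\pi(g)+\pi(h)&\ge\pi(g+h), && g,h\in G^+,\\
\pi(g)&\ge0, && g\in G^+.
\end{aligned}\tag{2}
$$

For $g_0\ne0$, the equation with $k=g_0$ reads $\pi(g_0)=\pi_0$. For $g_0=0$ that equation is absent. Thus (2) is system (13) of [5] in both cases.

A *row* of (2) is the coefficient vector of a constraint, and it is *tight* if the constraint holds with equality. A *basic feasible solution* is a vector $\pi$ satisfying (2) for which *the tight rows span $\mathbb R^n$*.

### B. Pairs and Moves

The rows of the equations in (2) are the *pairs*

$$p(k)=e(k)+e(g_0-k),\qquad k\in G^+.$$

Each $p(k)$ is a solution containing $k$. After the sign conditions are multiplied by $D$, the rows of the inequalities are the *moves*

$$m(g,h)=e(g)+e(h)-e(g+h)\quad\text{and}\quad D\,e(g),\qquad g,h\in G^+.$$

So (2) says that $\pi\cdot p=\pi_0$ for every pair $p$ and $\pi\cdot m\ge0$ for every move $m$.

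**LEMMA.** (a) *For each move $m$ there is a $k\in G^+$ such that $t+m$ is a solution whenever $t$ is a solution containing $k$.*

(b) *If a solution $t$ contains $k$, then $t-p(k)$ is a sum of zero or more moves.*

*Proof.* (a) Adding a move leaves the group sum in (1) unchanged, and it increases the sum of the components. The only negative component a move can have is the $-1$ in position $g+h$. Take $k$ to be that position, or any element of $G^+$ if there is no negative component.

(b) Write $t=e(k)+e(h_1)+\dots+e(h_r)$ with $h_i\in G^+$. Put $s_0=0$ and $s_i=h_1+\dots+h_i$. Since $s_r=g_0-k$,

$$t-p(k)=\sum_{i=1}^r\big[e(s_{i-1})+e(h_i)-e(s_i)\big].$$

Each bracket is the move $m(s_{i-1},h_i)$, or is zero if $s_{i-1}=0$. ∎

## 2. THE FACETS OF $P(G,g_0)$

### A. Tight Solutions and Tight Rows

**THEOREM 1.** *Let $\pi_0>0$. The following conditions on $\pi\in\mathbb R^n$ are equivalent:*

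(i) *$\pi$ is valid, and every element of $G^+$ is contained in a tight solution;*

(ii) *$\pi$ satisfies* (2).

*When they hold, the tight solutions and the tight rows span the same subspace.*

*Proof.* Assume (i). Given a move $m$, take $k$ as in (a) and a tight solution $t$ containing $k$. Then

$$\pi\cdot m=\pi\cdot(t+m)-\pi_0\ge0.$$

Now let $k$ be arbitrary, and let $t$ be a tight solution containing it. By (b) and validity,

$$\pi_0=\pi\cdot t\ge\pi\cdot p(k)\ge\pi_0.$$

This gives (ii).

Assume (ii). Each $p(k)$ is a tight solution containing $k$. By (b), any solution can be written $t=p(k)+\sum_j m_j$ with moves $m_j$, and so

$$\pi\cdot t-\pi_0=\sum_j\pi\cdot m_j\ge0.\tag{3}$$

This gives (i).

If $t$ is tight, every term in (3) vanishes, so $t$ is a sum of tight rows. Conversely, every pair is a tight solution, and a tight move $m$ is the difference of the tight solutions $p(k)+m$ and $p(k)$, with $k$ as in (a). So the spans agree. ∎

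### B. The Characterization

**THEOREM 2** (Gomory [5, Theorem 18]). *Let $G$ be a finite Abelian group of order at least 2, let $g_0\in G$, possibly zero, and let $\pi_0>0$. Then $(\pi,\pi_0)$ is a facet of $P(G,g_0)$ if and only if $\pi$ is a basic feasible solution of* (2).

*Proof.* A facet satisfies (i), because vectors that span $\mathbb R^n$ cannot all vanish in the same component. A basic feasible solution satisfies (ii). In either case, Theorem 1 shows that $\pi$ is valid, that it satisfies (2), and that its tight solutions span $\mathbb R^n$ exactly when its tight rows do. ∎

We add two remarks.

*Remark 1.* The inequalities in (2) with $g+h=0$ may be kept or dropped. Each is the sum of two sign conditions and is tight only if both of them are. They therefore affect neither feasibility nor rank.

*Remark 2.* Theorem 1 also gives the dimension of faces that are not facets. Let $\pi$ satisfy (2), and let $r$ be the dimension of the common span. Then $\pi\cdot t=\pi_0$ cuts out a face of $P(G,g_0)$ of dimension $r-1$. The smallest face of the polyhedron (2) containing $\pi$ has dimension $n-r$. The two dimensions always add up to $n-1$.

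## 3. FURTHER PROPERTIES

### A. Lifting Facets from a Subgroup

The longest proof in [5] is that of Theorem 21, which constructs a nonsingular matrix separately for quotients of odd and of even order. Working with tight solutions removes both the matrix and the cases. We keep Gomory's idea of diagonal dominance, but need it on only one coset.

**THEOREM 3** (Gomory [5, Theorem 21]). *Let $\psi$ be a homomorphism of $G$ onto the integers modulo $q$, where $q\ge3$, and let its kernel $K$ contain $g_0$. Write $[g]$ for the representative of $\psi(g)$ in $\{0,\dots,q-1\}$. Let $(\pi_1,1)$ be a facet of $P(K,g_0)$, and define*

$$\pi(g)=\pi_1(g)\quad(g\in K^+),\qquad\pi(g)=[g]/q\quad(g\notin K).$$

*Then $(\pi,1)$ is a facet of $P(G,g_0)$.*

Gomory also allows the values $[g]/q$ to be permuted by an automorphism of the quotient. This is covered by composing $\psi$ with that automorphism.

*Proof.* By Theorem 2, $\pi_1\ge0$. A solution $t$ containing only elements of $K$ has $\pi\cdot t\ge1$, since $\pi_1$ is valid. For any other solution, $\sum t(g)[g]$ is a positive multiple of $q$, so again $\pi\cdot t\ge1$. Thus $\pi$ is valid.

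Let $\sigma$ be orthogonal to all tight solutions. We must show that $\sigma=0$. The tight solutions of the facet $\pi_1$, extended by zeros, are tight for $\pi$. So $\sigma$ vanishes on $K^+$.

Let $C=\{g:[g]=1\}$, and choose $x\in C$ with $|\sigma(x)|$ as large as possible. For $g\notin K$, put $c=q-1-[g]\ge0$ and $y=g_0-g-cx$. Then $y\in C$, and $e(g)+c\,e(x)+e(y)$ is a tight solution. Hence

$$\sigma(g)+c\,\sigma(x)+\sigma(y)=0.\tag{4}$$

For $g=x$ this gives $(q-1)|\sigma(x)|=|\sigma(y)|\le|\sigma(x)|$. Since $q\ge3$, we have $\sigma(x)=0$, so $\sigma$ vanishes on $C$. By (4) it vanishes everywhere outside $K$. ∎

### B. Conclusion

The whole proof of Theorem 2 consists of the two parts of the Lemma, each used once for feasibility and once for rank. It compares with the earlier proofs as follows.

(i) Gomory [5] obtains feasibility from a theorem on signs and a sequence of shortest-path results (his Theorem 6, Lemmas 1 and 2, and Theorems 10 and 17). To show that a facet is basic, he views it as a vertex of an infinite system (Theorem 7) and decomposes it into vertices of the bounded polyhedron (2). The case $g_0=0$ is stated in a footnote. Here two displayed lines give feasibility, the equality case of (3) gives the rank, and $g_0=0$ is included.

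(ii) The usual modern route, for $g_0\ne0$, is through the Gomory–Johnson characterization of minimal valid functions [6]; see [2, Theorem 5.1] for a proof. That proof modifies a function in several ways, including a rescaling, and checks each time that it remains valid. One must then identify facets with extreme valid functions, and those with the extreme points of the set of minimal functions. None of these steps occurs here.

(iii) Aráoz [1], Johnson [8], and Dash, Fukasawa, and Günlük [4] extend the characterization to other systems. As we recall their arguments, subadditivity is obtained by substitution in a tight solution, as it is here, and facets are then related to extreme points by polarity. We have not compared these texts line by line. Against proofs of this kind the saving is more modest: the polarity stage is replaced by the last paragraph of the proof of Theorem 1.

## APPENDIX

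### A Numerical Example

Let $G$ be the integers modulo 6, with $g_0=3$, $\pi=(1,2,3,2,1)$, and $\pi_0=3$. This $\pi$ satisfies (2). The distinct pairs are

$$p(1)=e(1)+e(2),\qquad p(3)=e(3),\qquad p(4)=e(4)+e(5).$$

The tight moves are $m(1,1)$, $m(5,5)$, $m(1,2)$, and $m(4,5)$. The tight solutions are the three pairs together with $3e(1)$ and $3e(5)$. The relations of Theorem 1 are

$$3e(1)=p(1)+m(1,1),\qquad 3e(5)=p(4)+m(5,5),$$

$$p(1)=p(3)+m(1,2),\qquad p(4)=p(3)+m(4,5).$$

Both families span $\mathbb R^5$. So $\pi$ is basic, and $(\pi,3)$ is a facet, in agreement with Table I of [5].
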